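# MIXING THE TWO CYCLIC ALGORITHMS FOR GAUSSIAN MARKOV DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Speed and Kiiveri gave two cyclic algorithms for covariance selection, each requiring its own kind of starting point. We ask whether their steps can be mixed and applied to an arbitrary positive definite matrix. For graphs with at most two cliques we prove convergence from every start, in any order which uses every step infinitely often. For three cliques this is false. On a sufficiently large triangulated graph with three cliques, alternating complete cycles of the two algorithms fails to converge for a nonempty open set of data and starting points. It follows that almost every graph admits data, a start and an ordering of the cliques for which the alternation fails.

*Key words and phrases.* Covariance selection, iterative proportional scaling, I-projection, successive projections, triangulated graph.

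**1. Introduction.** Fitting a covariance selection model [Dempster (1972)] means finding the positive definite matrix $K_*$ which agrees with a given matrix $L$ on the cliques of a graph and whose inverse vanishes on the missing edges. Speed and Kiiveri (1986) gave two algorithms for this. The first, extending Wermuth and Scheidt (1977), starts with the right marginals and works on the zeros. The second starts with the right zeros and works on the marginals. Neither alters the half of the specification which it takes for granted. So neither will in general reach $K_*$ from, say, an estimate made with other data on another graph.

Those authors liken both algorithms to the successive projections of von Neumann (1950). That method may be started anywhere and run through all the subspaces in turn [Halperin (1962)]. Our question is whether the likeness goes this far: do the steps of the two algorithms, used together, lead to $K_*$ from any start?

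The difficulty is that the two kinds of step decrease the I-divergence with its arguments in opposite orders. The argument of Csiszár (1975), adapted by Speed and Kiiveri, handles one kind at a time, as does the recent treatment of Højsgaard and Lauritzen (2024). Csiszár and Tusnády (1984) and Bauschke et al. (2006) combine the two kinds, but with just one set for each, so that a single objective decreases. The nearest work known to us is that of Kholkin et al. (2024). For Schrödinger bridges they interleave the fitting of two marginals with other projections, and prove convergence in special cases. We know of no earlier answer to the present question.

Section 2 defines the mixed algorithm and shows that every cyclic order converges locally. In Section 3 we prove global convergence for graphs with two cliques, using a new monotone quantity. Section 4 shows that this number of cliques is sharp. In the example there, two variables remain almost perfectly predictable from others of which they should become conditionally independent. Section 5 contains some closing comments.

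**2. The mixed algorithm.** Let $\mathbf C$ be a simple graph on a finite set $C$. A *clique* is a maximal complete set, single vertices being allowed. We write $\mathscr C$ for the cliques of $\mathbf C$, $\tilde{\mathscr C}$ for those of the complementary graph, and $a'=C\setminus a$. A positive definite matrix $K$ on $C$ is identified with the centred Gaussian density $p$ of a vector $\mathbf X$. Its principal submatrices are $K_a$, and $[A]$ denotes a block $A$ filled out with zeros.

Fix a positive definite $L$, with density $l$. The matrix $K_*$ exists and is unique [Speed and Kiiveri (1986, Theorem 1)]. For $c\in\mathscr C$, the step $Y_c$ of the second algorithm replaces $p$ by $p\,l_c/p_c$. For $a\in\tilde{\mathscr C}$, the step $Z_a$ of the first replaces $p$ by $p_{a'}\prod_{\alpha\in a}p(x_\alpha\mid \mathbf x_{a'})$. In matrix form,

$$(Y_cK)^{-1}=K^{-1}+[L_c^{-1}-K_c^{-1}],\qquad Z_aK=K+[\operatorname{diag}\Sigma-\Sigma],\quad \Sigma=((K^{-1})_a)^{-1}. \tag{1}$$

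The only matrix fixed by all the steps is $K_*$.

A *mixed algorithm* applies to some $K_0$ a sequence of these steps in which each occurs infinitely often. The *alternating algorithm* is the special case which repeats one cycle through $\mathscr C$ followed by one cycle through $\tilde{\mathscr C}$, in fixed enumerations.

Put $\mathscr I(K|H)=\tfrac12\{\operatorname{tr}(KH^{-1}-I)-\log\det KH^{-1}\}$. The matrix $K-Z_aK$ is supported on the off-diagonal entries of $a\times a$, where $(Z_aK)^{-1}$ vanishes. Hence

$$2\mathscr I(K|Z_aK)=\log\det Z_aK-\log\det K, \tag{2}$$

$$\mathscr I(K|H)=\mathscr I(K|Z_aK)+\mathscr I(Z_aK|H)\qquad\text{if } Z_aH=H. \tag{3}$$

Vertices common to all the cliques can be removed by conditioning.

LEMMA 1. *Let $c_0$ be contained in every clique of $\mathbf C$. Then $\operatorname{cov}(\mathbf X_{c_0'}\mid\mathbf X_{c_0})$ follows the corresponding mixed algorithm for the graph induced on $c_0'$, with $L$ replaced by its conditional covariance given $c_0$.*

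PROOF. Condition on $\mathbf x_{c_0}$ in the density form of the steps. A member of $\tilde{\mathscr C}$ which meets $c_0$ is a single vertex, and its step does nothing. □

Near $K_*$ the two algorithms do not interfere with each other.

PROPOSITION 1. *For any graph and any cyclic order of the steps, the iterates converge geometrically to $K_*$ from all starts sufficiently near $K_*$.*

PROOF. Give the symmetric matrices the inner product $\operatorname{tr}(K_*^{-1}AK_*^{-1}B)$. By (1), the derivatives of the steps at $K_*$ are orthogonal projections. The kernel for $Y_c$ consists of the matrices $K_*[A]K_*$ with $A$ a block on $c$. The kernel for $Z_a$ consists of the matrices supported on the off-diagonal entries of $a\times a$. The kernels of the first kind span the orthogonal complement of those of the second. Thus no nonzero vector is fixed by all the projections, and their product has norm less than one. □

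**3. Graphs with two cliques.** For a positive definite $A$ with eigenvalues $\lambda_i$ write $\ell(A)=\sum_i\log\max(\lambda_i,1)$, so that $\log\det A=\ell(A)-\ell(A^{-1})$. The proof below uses the mutual information between the cliques together with a penalty, measured by $\ell$, for variances which are too small.

THEOREM 1. *If $\mathbf C$ has at most two cliques, then every mixed algorithm converges to $K_*$, for all positive definite $L$ and $K_0$.*

PROOF. One clique is trivial. Suppose first that there are two disjoint cliques $c_1,c_2$. Transform each block linearly so that its target covariance is $I$. Write the current matrix in these coordinates as

$$\begin{bmatrix}A&A^{1/2}RB^{1/2}\\ B^{1/2}R^TA^{1/2}&B\end{bmatrix},$$

and put

$$\Phi=-\log\det(I-RR^T)+\ell(A^{-1})+\ell(B^{-1})\ \ge 0 .$$

A step $Z_a$ preserves $A$ and $B$, so by (2) it lowers $\Phi$ by $2\mathscr I(K|Z_aK)$.

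From the first $Y$ step onwards, one of $A,B$ is $I$. Suppose $A=I$. Then $Y_{c_1}$ does nothing, while $Y_{c_2}$ gives

$$B^+=I,\qquad A^+=I+R(B^{-1}-I)R^T,$$

and makes the whole determinant equal to $\det(I-RR^T)$. Consequently

$$\Phi-\Phi^+=\ell(B^{-1})-\ell(A^+).$$

If $t_i$ are the positive eigenvalues of $B^{-1}-I$, the minimax principle gives

$$\ell(A^+)\le\sum\log(1+\|R\|^2t_i)\le\sum\log(1+t_i)=\ell(B^{-1}). \tag{4}$$

The case $B=I$ is symmetric, so $\Phi$ is nonincreasing from then on. This bounds the $t_i$ and keeps $\|R\|$ away from $1$. Thus (4) improves to $\ell(A^+)\le\kappa\,\ell(B^{-1})$ with a constant $\kappa<1$.

It follows that $\ell(B^{-1})$ and $\ell(A^+)$, and their symmetric counterparts, are summable over the $Y$ steps which move the matrix. The block corrected by such a step is the one produced by the previous such step. Hence the absolute values of the logarithms of its eigenvalues are summable. Since both $Y$ steps recur, $A$ and $B$ tend to $I$. Moreover the iterates stay in a compact set of positive definite matrices, and the displacements caused by $Y$ steps have finite total length.

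Let $H$ be a limit point. It has the right marginals. Suppose that some $Z_a$ does not fix $H$. Choose $r>0$ so that $\mathscr I(K|Z_aK)\ge r$ for every such $a$ whenever $\mathscr I(K|H)\le r$. There are arbitrarily large $n$ for which $\mathscr I(K_n|H)<r/2$ and all later $Y$ steps together change $\mathscr I(\cdot|H)$ by less than $r/2$. By (3), the iterates then satisfy $\mathscr I(K|H)\le r$ until the next $Z$ step which does not fix $H$. That step lowers $\Phi$ by at least $2r$. This cannot happen infinitely often, so $H=K_*$.

Now let $c_0=c_1\cap c_2$ be nonempty. By Lemma 1 and the case just treated, the conditional covariance given $c_0$ converges to that of $K_*$. The marginal on $c_0$ is right after the first $Y$ step.

Let $e_i$ be the error in the regression coefficients of $\mathbf X_{c_i\setminus c_0}$ on $\mathbf X_{c_0}$. The $Z$ steps preserve $e_1$ and $e_2$. The step $Y_{c_1}$ sends $(e_1,e_2)$ to $(0,e_2-Ge_1)$, where $G$ is the regression of $\mathbf X_{c_2\setminus c_0}$ on $\mathbf X_{c_1\setminus c_0}$ given $\mathbf X_{c_0}$. The step $Y_{c_2}$ acts symmetrically. These conditional regressions tend to zero, and hence so do $e_1$ and $e_2$. □

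**4. Graphs with three cliques.** Let $\mathbf C_k$ be the connected triangulated graph with cliques

$$c_1=\{0,1,\dots,k\},\qquad c_2=\{0,\gamma_1\},\qquad c_3=\{0,\gamma_2\}.$$

Apart from $\{0\}$, the cliques of its complement are $a_\alpha=\{\alpha,\gamma_1,\gamma_2\}$, $1\le\alpha\le k$. Started at $I$, the second algorithm alone reaches $K_*$ in one cycle.

THEOREM 2. *Let $\eta>0$. For all sufficiently large $k$ there is a nonempty open set of pairs $(L,K_0)$ for which the alternating algorithm on $\mathbf C_k$, in the order $c_1,c_2,c_3,a_1,\dots,a_k$, does not converge. Furthermore, every iterate satisfies*

$$\operatorname{var}(X_{\gamma_i}\mid\mathbf X_{c_1})<\eta\operatorname{var}(X_{\gamma_i}\mid X_0),\qquad i=1,2. \tag{5}$$

Under $K_*$ the two variances in (5) are equal.

The proof occupies the rest of this section. We show that a cycle of the first algorithm can imitate a rotation depending on the current covariance. We then find a periodic orbit for an ideal system in which it is exactly such a rotation, and choose the dependence so that the orbit attracts. By Lemma 1 we may delete the vertex $0$, and we do so. By rescaling we may take $L(\gamma_i,\gamma_i)=1$.

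*4.1. One round.* Let $w=(n_1,\dots,n_k)$ be a basis of $\mathbb R^k$, let $N$ be the matrix with these columns, and take $L_{c_1}=(N^TN)^{-1}$. Then $\xi=N\mathbf X_{c_1}$ has target covariance $I$. With $W=(X_{\gamma_1},X_{\gamma_2})^T$, describe the current matrix by

$$\operatorname{cov}\xi=V,\qquad \mathbb E(W\mid\xi)=b^T\xi,\qquad\operatorname{cov}(W\mid\xi)=S,$$

where $b$ is $k\times2$. For positive definite $P$ put

$$\pi_P(n)=I-\frac{Pnn^T}{n^TPn},\qquad T_w(P)=\pi_P(n_k)\cdots\pi_P(n_1).$$

Here $\pi_P(n)$ is the projection onto the hyperplane $n^\perp$ which is orthogonal for the inner product $x^TP^{-1}y$.

Scaling the first and then the second variance of a $2\times2$ covariance matrix $Q$ to $1$ gives $\hat Q=(Q^{-1}+E)^{-1}$, where

$$E=\operatorname{diag}\Big(1-\frac1{Q_{11}},\,1-\frac1r\Big),\qquad r=Q_{22}-\frac{Q_{12}^2(Q_{11}-1)}{Q_{11}^2}. \tag{6}$$

We write $\Delta=Q-\hat Q=QE\hat Q$. A *round* consists of the steps $Y_{c_2},Y_{c_3},Z_{a_1},\dots,Z_{a_k},Y_{c_1}$.

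LEMMA 2. *Suppose $V=I$ and $S$ is diagonal, and put $Q=b^Tb+S$. After one round $V=I$ again, and $(b,S)$ has become $(b^+,S^+)$, where*

$$\hat b=b(I+ES)^{-1},\qquad P=I+\hat bEb^T,\qquad b^+=T_w(P)\hat b, \tag{7}$$

$$S^+=S(I+ES)^{-1}+\operatorname{diag}\big(\hat b^TP^{-1}\hat b-b^{+T}P^{-1}b^+\big). \tag{8}$$

*In addition,*

$$P^{-1}=I-bQ^{-1}\Delta Q^{-1}b^T,\qquad P^{-1}\hat b=bQ^{-1}\hat Q. \tag{9}$$

PROOF. The first two steps add $E$ to the $W$ block $S^{-1}$ of the joint inverse covariance. This gives the regression $\hat b$, the residual covariance $S(I+ES)^{-1}$, and $V^{-1}=P$. These steps preserve the law of $\xi$ given $W$, whose regression matrix is $bQ^{-1}$. Computing $\operatorname{cov}\xi$ and $\operatorname{cov}(\xi,W)$ from this gives (9).

The coefficients of $X_\alpha$ in $b^T\xi$ are $b^Tn_\alpha$. The step $Z_{a_\alpha}$ preserves $V$ and the variances of $W$, regresses each $W_i$ on the variables of $c_1$ other than $X_\alpha$, and makes the residuals independent. It therefore multiplies the regression matrix by $\pi_P(n_\alpha)$ and adds the lost variance to the diagonal of the residual covariance. Finally $Y_{c_1}$ resets $V$ and changes neither the regression nor the residual covariance. □

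Denote the map (7)–(8) by $\Psi_w$. It makes sense for any finite sequence $w$ of nonzero vectors, which we call a *word*. When $b$ has rank two it also makes sense for small diagonal $S\ge0$. It is jointly continuous in $(w,b,S)$, and (9) remains valid.

At $S=0$ we have $\hat b=b$, $P=P(b):=I+bEb^T$, and $b^TP^{-1}b=\hat Q$. By (9), the equality $b^{+T}P^{-1}b^+=b^TP^{-1}b$ is then equivalent to

$$Q^+-\hat Q=G^T\Delta G,\qquad\text{where } Q^+=b^{+T}b^+,\quad G=Q^{-1}b^Tb^+. \tag{10}$$

We call a transition $b\to b^+$ satisfying (10) *lossless*.

*4.2. What a cycle of the first algorithm can do.* The matrices $\exp(PF)$ with $F$ skew are precisely the orientation-preserving isometries of the inner product $P^{-1}$. The next lemma uses two familiar devices. One is to turn a vector by many nearly equal projections [see, e.g., Kopecká and Paszkiewicz (2017)]. The other is to generate polynomials in a parameter by Lie brackets, as in Li and Khaneja (2006).

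LEMMA 3. *Let $\mathscr K$ be a compact set of positive definite $d\times d$ matrices. Let $F_1,F_2$ be continuous functions on $\mathscr K$ with skew $d\times d$ values, and put*

$$\Theta(P)=\exp(PF_2(P))\exp(PF_1(P)). \tag{11}$$

*Adjoin four orthonormal vectors $f_0,\dots,f_3$ to $\mathbb R^d$. For each $\delta>0$ there is a word $w$ in $\mathbb R^{d+4}$, ending in $f_0,f_1,f_2,f_3$, such that for all $P\in\mathscr K$ the matrix $T_w(P\oplus I_4)$ maps $\mathbb R^d$ into itself and differs there from $\Theta(P)$ by less than $\delta$.*

PROOF. Words ending in $f_0$ act on $f_0^\perp=\mathbb R^{d+3}$. Let $\mathscr S$ be the uniform closure of the resulting matrix functions on $\mathscr K$; it is a semigroup. Write $\tilde P=P\oplus I_3$. Let $\mathfrak g$ be the set of continuous skew-valued functions $F$ with $\exp(t\tilde PF)\in\mathscr S$ for all real $t$. By the Lie product and commutator formulae, $\mathfrak g$ is a closed linear space which is closed under

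$$[F,F']=F\tilde PF'-F'\tilde PF.$$

Take a polygon $0=g_0,g_1,\dots,g_m=0$ in $\mathbb R^{d+3}$ and the word with letters $f_0+hg_i$, $1\le i\le m$. A vector in the $(i-1)$th hyperplane has the form $x-h(g_{i-1}^Tx)f_0$. The next projection changes $x$ by $-h^2\tilde Pg_i(g_i-g_{i-1})^Tx+O(h^4)$. Repeating the word $n$ times with $h^2=t/n$ shows that

$$\exp\Big\{-t\tilde P\sum_i g_i(g_i-g_{i-1})^T\Big\}\in\mathscr S,\qquad t\ge0 .$$

For finer and finer subdivisions of the triangle $0,u,v,0$, the sum tends to $\tfrac12u\wedge v$, where $u\wedge v=uv^T-vu^T$. Reversing the triangle changes the sign. Hence $\mathfrak g$ contains all constant skew matrices.

Let $\mathscr A$ be the set of continuous real functions $\theta$ on $\mathscr K$ such that $\theta f_i\wedge f_j\in\mathfrak g$ for $1\le i,j\le3$. For $u,v\in\mathbb R^d$ we have

$$[f_1\wedge u,\,v\wedge f_2]=(u^TPv)\,f_1\wedge f_2,\qquad[\theta f_1\wedge f_2,\,\theta'f_2\wedge f_3]=\theta\theta'f_1\wedge f_3,$$

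and likewise with the indices permuted. So $\mathscr A$ is a closed algebra containing the constants and the entries of $P$. By the Stone–Weierstrass theorem it contains every continuous function. Since

$$\big[[u\wedge f_1,\,\theta f_1\wedge f_2],\,f_2\wedge v\big]=\theta\,u\wedge v,$$

$F_1$ and $F_2$ belong to $\mathfrak g$, and $\Theta\oplus I_3\in\mathscr S$. Choose an approximating word and append $f_1,f_2,f_3$, which delete the remaining extra coordinates. □

*4.3. A lossless periodic orbit.* In the next lemma, property (iii) will keep $S$ small. Property (iv) will control the coordinates which are added when a word is turned into a basis.

LEMMA 4. *For some $p\ge16$ there are $2p\times2$ matrices $b_1,\dots,b_p$, whose columns together form a basis of $\mathbb R^{2p}$, with the following properties. Here $b_{p+1}=b_1$, $S=0$, and a subscript $j$ refers to the transition $b_j\to b_{j+1}$.*

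(i) *Each transition is lossless.*

(ii) *All $E_j$ and $G_j$ are invertible, and $E_1,E_2$ are linearly independent.*

(iii) $\sum_jE_j$ *is positive definite.*

(iv) *The product $M_1\cdots M_p$ has spectral radius less than one, where*

$$M=I+Q^{-1}\Delta(G-I). \tag{12}$$

PROOF. Let $U$ have unit columns $u_1,u_2$, with $u_2$ obtained by turning $u_1$ through $\pi/4$, and put $Q_0=U^TU$. For a symmetric $B$ write $x=B_{11}$, $y=B_{22}-\tfrac12B_{11}$ and $D=\operatorname{diag}(x,y)$. At $Q=Q_0+\varepsilon B$, (6) gives

$$E=\varepsilon D+O(\varepsilon^2),\qquad\Delta=\varepsilon Q_0DQ_0+O(\varepsilon^2).$$

To first order, therefore, (10) reads

$$B_{j+1}-B_j=G^TQ_0D_jQ_0G-Q_0D_jQ_0. \tag{13}$$

Take $G=U^{-1}\mu U$, where $\mu$ is $\sqrt\lambda$ times the rotation through $-t/2$. Then $Q_0G$ has entries $u_i^T\mu u_l$. With $\beta_0=\lambda(1+\cos t)/2$ and $\beta_\pm=\lambda(1\pm\sin t)/2$, the diagonal of (13) becomes

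$$x_{j+1}=\beta_0x_j+(\beta_--\tfrac12)y_j,\qquad y_{j+1}+\tfrac12x_{j+1}=\beta_+x_j+\beta_0y_j .$$

The linear map $(x_j,y_j)\mapsto(x_{j+1},y_{j+1})$ has

$$\det=\tfrac14\{\lambda^2(1+2\cos t)+\lambda(1+\sin t)\},\qquad\operatorname{tr}=\tfrac14\{\lambda(3+4\cos t+\sin t)+1\}. \tag{14}$$

Let $t_0=\arccos\frac35$. For $\lambda=1$ the determinant equals $1$ at $t=0$ and $t=t_0$, and exceeds $1$ in between. So $\det=1$ defines a continuous function $\lambda(t)$ on $[0,t_0]$, equal to $1$ at the ends and lying in $(0,1)$ in between. Along this curve the trace passes from $2$ to $9/5$. Fix $t\in(0,t_0)$ at which it is $2\cos(\pi/8)$.

The eigenvalues are now $e^{\pm i\pi/8}$. Every nonzero orbit $(x_j,y_j)$ has period $16$, sums to zero over a period, and has linearly independent consecutive terms. By avoiding finitely many lines we can choose one with all $x_jy_j\ne0$. The right side of (13) sums to zero over a period, so (13) has a corresponding solution $B_j$ of period $16$.

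Identify multiples of plane rotations with complex numbers. As $|\mu|<1$, for some multiple $p$ of $16$ we can write $\mu=\sum\omega_\zeta\zeta$, summed over the $p$th roots of unity, with all $\omega_\zeta>0$ and $\sum\omega_\zeta=1$. Stack the blocks $\omega_\zeta^{1/2}\zeta^jU$ to form $b_j^0$. Then

$$b_j^{0T}b_j^0=Q_0,\qquad b_j^{0T}b_{j+1}^0=Q_0G,$$

and the $2p$ columns are independent by Vandermonde's determinant. Their Gram matrix remains positive definite under small changes. Hence *any* $Q_1,\dots,Q_p$ near $Q_0$ and $G_1,\dots,G_p$ near $G$ arise from some basis.

Let $J$ be the rotation through $\pi/2$. Put $G_j^0=G$ for $j\ne1$, and

$$G_1^0=\exp\{\tau(Q_0D_1Q_0)^{-1}J\}\,G.$$

The exponential preserves the quadratic form $Q_0D_1Q_0$, so (13) holds with $G_j^0$ in place of $G$. Since $\sum D_j=0$,

$$\Lambda:=\sum_jD_jQ_0(G_j^0-I)=\tau Q_0^{-1}JG+O(\tau^2)=\frac{\tau}{\det U}\,U^{-1}J\mu U+O(\tau^2).$$

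Both eigenvalues of $J\mu$ have real part $\sqrt\lambda\sin(t/2)\neq0$. We can therefore fix a small $\tau$ for which the eigenvalues of $\Lambda$ have negative real parts.

Finally set

$$Q_j=Q_0+\varepsilon B_j+\varepsilon^{3/2}I.$$

After division by $\varepsilon$, equation (10) tends to (13) as $\varepsilon\downarrow0$. When $G$ and $\Delta$ are invertible, the derivative of $G\mapsto G^T\Delta G$ is onto the symmetric matrices. The implicit function theorem thus gives exact solutions $G_j\to G_j^0$ of (10), and these come from a basis. This proves (i). For small $\varepsilon$, the other properties follow from

$$E_j=\varepsilon D_j+\varepsilon^{3/2}\operatorname{diag}(1,\tfrac12)+O(\varepsilon^2),\qquad M_1\cdots M_p=I+\varepsilon\Lambda+o(\varepsilon).\quad\square$$

*4.4. Making the orbit attract.* The rotation may depend on $P$, but $P$ does not determine $b$. We use extra coordinates as a memory, and then apply the principle of Kalman (1960) that an observable and controllable linear system can be brought to rest in finitely many steps.

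LEMMA 5. *For some $d\ge2p$, with the $b_j$ filled out by zero rows, there are a compact neighbourhood $\mathscr K$ of the matrices $P_j=P(b_j)$ and a function $\Theta$ of the form* (11) *such that*

$$\varphi(b)=\Theta(P(b))\,b$$

*maps $b_j$ to $b_{j+1}$ for each $j$, and $\varphi^p$ has derivative zero at $b_1$.*

PROOF. The $P_j$ are distinct, because $P_j-I$ has the same column space as $b_j$. So $F_1,F_2$ can be chosen separately near each of them. By Lemma 4(i), some $\exp(P_jF)$, with $F$ skew and supported on $\mathbb R^{2p}$, takes $b_j$ to $b_{j+1}$. Near $P_j$ let $F_1$ be this constant, and let $F_2$ be a linear function of $P-P_j$, still to be chosen.

A perturbation $e$ of $b_j$ changes $P$ to first order by

$$O_je=eE_jb_j^T+b_jE_je^T+b_j\dot Eb_j^T,$$

where $\dot E$ is the diagonal first-order change in $E$. Let $A_j$ be the derivative of $\varphi$ at $b_j$ when $F_2=0$. By choosing $F_2$ we can add to $A_je$ any linear function of $O_je$ with values in

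$$\mathscr U_j=\{P_jFb_{j+1}:F\text{ skew}\}=\{u:\ b_{j+1}^TP_j^{-1}u\text{ is skew}\}.$$

Note that $A_je+\mathscr U_j$ is exactly the set of perturbations of $b_{j+1}$ which, together with $e$, satisfy the linearisation of (10).

Split $e$ into its first $2p$ rows $e'$ and its other rows $e''$. Reflecting the extra coordinates commutes with $\varphi$ when $F_2=0$, so $A_j$ respects this splitting. Knowing $O_je$ is equivalent to knowing $O_je'$ and $e''$. Also $\mathscr U_j$ contains every matrix supported on the extra rows. Thus $e''$ is a memory, as large as we please, which can be read and overwritten at each step. Two facts about $e'$ remain to be proved.

(a) *The pair $O_1e'$, $O_2A_1e'$ determines $e'$.* Suppose both vanish. As $E_1$ is invertible, $O_1e'=0$ forces $e'=b_1H$ for a $2\times2$ matrix $H$. Since $P$ is unchanged to first order, $A_1e'=b_2H$. Hence

$$HE_j+E_jH^T+\dot E_j=0,\qquad j=1,2 .$$

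The off-diagonal entries, with the independence of $E_1$ and $E_2$, show that $H$ is diagonal. By (6), the first diagonal entry of the left side is then $2H_{11}$, so $H_{11}=0$. The second is then $2H_{22}$. Thus $H=0$.

(b) *Any perturbation $e_2'$ of $b_2$ can be removed in two steps.* The columns of $b_2,b_3,b_4$ are independent. So we can choose $e_3'$ with $b_3^Te_3'=b_4^Te_3'=0$ and with $b_2^Te_3'$ arbitrary. The last freedom changes $G_2$ at will. Since $G_2$ and $\Delta_2$ are invertible, we can use it to satisfy the linearisation of (10) for $(e_2',e_3')$, with $e_3'$ linear in $e_2'$. The pair $(e_3',0)$ satisfies the linearisation of the next transition, because none of the inner products occurring there changes.

Now choose $F_2$ as follows.

- At $b_1$, leave $e'$ uncorrected and store $O_1e'$.
- At $b_2$, recover $e'$ by (a), apply the first correction from (b), and store the second.
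- At $b_3$, apply the stored correction and clear the memory.

Put $F_2=0$ near the other $P_j$. Then $\varphi^3$, and so $\varphi^p$, has derivative zero at $b_1$. □

*4.5. Proof of Theorem 2.* We construct a region which $\Psi_w^p$ maps into its own interior.

By Lemma 4(iv) there is an invertible $R$ with $\|R^{-1}M_1\cdots M_pR\|<1$ in the spectral norm. By Lemma 5 we can choose a closed ball $\mathscr B$ about $b_1$ in $\mathbb R^{d\times2}$, not containing $0$, and a $\kappa>0$ such that

$$\varphi^p(\mathscr B)\subset\operatorname{int}\mathscr B,\qquad\varphi(\mathscr B)\cap\mathscr B=\varnothing.$$

We can also arrange that, along the first $p$ steps from any point of $\mathscr B$, the matrices $P$ lie in the interior of $\mathscr K$ and

$$\sum E>\kappa I,\qquad\Big\|R^{-1}\Big(\prod M\Big)R\Big\|<1-\kappa. \tag{15}$$

*The residual variances.* For small $s>0$ take the word $w$ of Lemma 3 with $\delta=s^3$. Start $\Psi_w$ at $b\in\mathscr B$ and $0\le S\le sI$. The matrix $b$ stays in $\mathbb R^{d\times2}$. Since $\Theta(P)$ is an isometry, the second term of (8) is $O(s^3)$, and so

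$$S^+=S-ES^2+O(s^3),$$

with constants independent of the word. As $s\to0$, the first $p$ rounds approach those of $\varphi$ uniformly. For small $s$, therefore, (15) still holds, $b$ is outside $\mathscr B$ after one round, and $b$ is in $\operatorname{int}\mathscr B$ after $p$ rounds. Each diagonal entry $\sigma\le s$ of $S$ has by then become at most

$$\sigma-\kappa\sigma^2+O(s^3)\le s-\kappa s^2+O(s^3)<s.$$

Throughout these rounds the residual variances are less than $2s$, while the variances of $W$ are bounded below independently of $s$. Fix $s$ so small that the ratio of the former to the latter is less than $\eta$. Prefixing copies of $f_0$ to $w$ changes none of this, so $w$ can have any sufficiently large length $k\ge d+4$.

*The remaining coordinates.* Regard $w$ as a word in $\mathbb R^k$. Split the rows of $b$ as $(u,y,z)$, corresponding to $\mathbb R^d$, to $f_0,\dots,f_3$, and to the rest.

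The last four projections act on the $y$ rows through the corresponding $4\times4$ block of $P$. This block is $I+O(\|y\|^2)$, and the four projections annihilate those rows when it equals $I$. Hence

$$\|y^+\|=O(\|y\|^2).$$

Each projection adds a multiple of $Pn_\alpha$ to each column, and the $n_\alpha$ have no $z$ component. So $P^{-1}b^+$ and $P^{-1}\hat b$ have the same $z$ rows. By (9),

$$z^+=zQ^{-1}\hat Q+zQ^{-1}\Delta Q^{-1}b^Tb^+=zM,$$

where $M$ is given by (12) with $G=Q^{-1}b^Tb^+$.

These two relations, (15) and uniform continuity show that, for small $\rho>0$, the compact set

$$\mathscr R=\{(b,S):\ u\in\mathscr B,\ \|y\|\le\rho,\ \|zR\|\le\rho,\ S\text{ diagonal},\ 0\le S\le sI\}$$

is mapped by $\Psi_w^p$ into its interior relative to $\{S\ge0\}$. For small $\rho$ we also have $\Psi_w(\mathscr R)\cap\mathscr R=\varnothing$, and the bound on the ratio of variances holds during the $p$ rounds.

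*Passing to a graph.* All three properties persist for every word near $w$. Bases are dense among the $k$-tuples in $\mathbb R^k$, so we may take $w$ to be a basis. By Lemma 2, $\Psi_w$ is now a round of the alternating algorithm with $L_{c_1}=(N^TN)^{-1}$.

Take $K_0$ with $V=I$, $(b,S)\in\mathscr R$ and $S$ positive definite. The state visits the disjoint compact sets $\mathscr R$ and $\Psi_w(\mathscr R)$ every $p$ rounds, so the algorithm does not converge. Every iterate satisfies (5).

Finally, perturb $L$ and $K_0$ arbitrarily but slightly. The rescaling of $W$, and a matrix $N$ with $N^TN=L_{c_1}^{-1}$, can be chosen continuously. After $Y_{c_1}$ and $p$ rounds we have $V=I$ and $S$ diagonal, whatever the start. By continuity this state lies in $\mathscr R$, and (5) has held so far. The same conclusions follow. □

The failure passes to all larger graphs, although we no longer claim an open set.

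COROLLARY 1. *Fix $k$ as in Theorem 2. If $\mathbf C$ contains $\mathbf C_k$ as an induced subgraph, then the alternating algorithm on $\mathbf C$ fails to converge for some $L$, $K_0$ and enumerations of $\mathscr C$ and $\tilde{\mathscr C}$. The proportion of graphs on $n$ labelled vertices to which this applies tends to one as $n\to\infty$.*

PROOF. Extend $L$ and $K_0$ by identity blocks. Each step then acts on the $\mathbf C_k$ block as the step for the intersection of its clique with $\mathbf C_k$. Every clique of $\mathbf C_k$ is such an intersection, and every other intersection is contained in one of them. A step on a subset of $c$ does nothing directly after $Y_c$, and the same holds for $Z_a$. We can therefore enumerate both families so as to reproduce the iteration of Theorem 2.

For the last statement, split the vertices into $\lfloor n/(k+3)\rfloor$ disjoint groups of size $k+3$. In a uniformly random graph these induce $\mathbf C_k$ independently, each with a fixed positive probability. □

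**5. Some comments.** The comparison with linear projections is accurate to first order at $K_*$, where the two families act on orthogonal subspaces. Theorem 1 says that with two cliques, any dependence created by rescaling is paid for by a variance which was too small. Its monotone quantity uses only the facts that a $Z$ step preserves the marginals and does not lower the determinant.

With three cliques, the successive scalings of $X_{\gamma_1}$ and $X_{\gamma_2}$ interact asymmetrically. This appears as the term $\sin t$ in (14), which lets a rotation of the right sense enlarge the errors in the marginals. The first algorithm supplies that rotation while removing almost none of the dependence.

The proof of Theorem 2 gives no explicit value of $k$, and the matrices $L$ which it produces may be very ill conditioned. We have not determined the smallest graph on which the alternation fails, nor whether failure is possible with a prescribed small bound on the condition number of $L$.
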